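# A Short Proof of the Minimum-Cut Reduction for First Order Markov Random Fields with Ordered Labels and Submodular Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a real-valued energy with arbitrary unary terms and pairwise priors, on a finite graph and a finite linearly ordered label set. It is known that one s-t minimum cut on the level sets of the labels gives a global minimizer when the priors are submodular, and that this level-set reduction applies only then. We give a short self-contained proof. Every entry of every cost table is turned into four signed arcs by the same rule. Between non-terminal nodes, the submodular inequality says exactly that the positive arcs outweigh the negative ones. No expansion of the priors or separate monotonicity constraint is needed, and no theorem on binary energies is invoked.

*Key words:* minimum cut, submodular functions, level sets, Markov random fields

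## 1 Introduction

Graph cuts give exact Maximum a posteriori estimates for a large class of Markov random fields. This paper is about the proof of that fact.

Let $\mathcal V$ be a finite set of sites. Let $\mathcal E$ be a set of ordered pairs of distinct sites, in which each pair of neighbours is listed once. Only the order of the labels matters, so we take them to be $\mathcal L=\{0,\dots,L-1\}$ with $L\ge2$. The energy of a labeling $u\in\mathcal L^{\mathcal V}$ is

$$E(u)=\sum_{p\in\mathcal V}f_p(u_p)+\sum_{(p,q)\in\mathcal E}g_{pq}(u_p,u_q).\tag{1}$$

The fidelity terms $f_p$ and the priors $g_{pq}$ take finite real values. A prior $g$ is *submodular* if

$$g(x,y)+g(x',y')\le g(x,y')+g(x',y)\qquad\text{whenever } x<x',\ y<y'.\tag{2}$$

This is the usual lattice inequality on $\mathcal L^2$, since comparable points satisfy that inequality trivially.

Darbon [6] proved the following theorem. If all priors are submodular, then for any fidelity terms a global minimizer of $E$ is given by one minimum cut, in a graph with $O(|\mathcal V|L)$ nodes and $O(|\mathcal V|L+|\mathcal E|L^2)$ arcs. Conversely, the level-set reduction yields a submodular binary energy only if all priors are submodular. We prove both statements. Our converse also allows networks with auxiliary nodes, provided that labels are still encoded by their level sets.

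The idea is as follows. The indicator of the event $u_p=x$ is a difference of two level-set variables, and also a difference of their complements. The energy is therefore a bilinear form in the level-set variables and their complements. Any such form is the cut function of a network with signed capacities, so it remains to look at the signs.

Section 2 describes the earlier proofs and the sources of our ingredients. Section 3 builds the network for arbitrary priors. Section 4 determines its signs and proves the theorem. Section 5 works out an example, and Section 6 concludes.

## 2 Related Works

### 2.1 Binary energies

Picard and Ratliff [11] reduced the minimization of a quadratic polynomial in binary variables, with nonpositive product coefficients, to a minimum cut. Kolmogorov and Zabih [10] stated the condition as submodularity and proved that it is necessary. We do not invoke these theorems. We do use two standard devices from this literature, and justify both below: shifting the two terminal arcs of a node by the same amount, and the submodularity of cut functions.

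### 2.2 Energies with linearly ordered labels

Ishikawa [9] treated convex functions of the label difference, with one column of nodes per site. General submodular priors were handled by Cohen, Cooper, Jeavons and Krokhin [5], by Schlesinger and Flach [14], and by Darbon [6]. The underlying decomposition is that of the cone of Monge matrices [12]. Later accounts include [2] and [13, Section 11.4], and a recent variant on a triangular domain appears in [8].

The proofs known to us share three steps.

1. Each prior is decomposed, by a double summation or an induction, into elementary pairwise terms and unary remainders.
2. The remainders are merged with the fidelity terms, and the corrected terms are converted into arcs, often through a binary energy.
3. A separate family of constraints forces the level sets to be nested. In [6], the validity of the finite penalty used for this is quoted from [7].

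The proof below has no counterpart to the first step, so it has no remainders to collect. The arcs that carry the fidelity terms also enforce nesting. The capacities between columns turn out to be the usual mixed differences, so the gain is in the argument and we claim no faster algorithm.

Two ingredients are borrowed. Writing an arbitrary interaction through products of jumps along chains with pinned ends is Chancellor's domain-wall encoding for quantum annealers [4, Eqs. (8)–(13)]. Our identity (4) is a directed version of his Eq. (13). Adding a large constant along a column, so that it is cut only once, goes back at least to the construction of Boykov, Veksler and Zabih for linear priors [3]. Our contribution is to combine these into a proof of the theorem for all submodular priors. We have not seen this proof elsewhere.

## 3 Development through Jumps of Level Sets

A *network* is a finite directed graph with two terminals $s,t$ and real capacities on its arcs. A *cut* is a set $S$ of nodes with $s\in S$ and $t\notin S$. Its capacity $C(S)$ is the total capacity of the arcs leaving $S$. When all capacities are nonnegative, a maximum-flow algorithm finds a minimum cut in polynomial time [1].

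Give each site $p$ a *column* of nodes

$$s=p_0,\ p_1,\ \dots,\ p_{L-1},\ p_L=t.$$

The nodes $p_1,\dots,p_{L-1}$ are called *inner*. Different columns share only the terminals. The level sets of a labeling $u$ form the cut

$$S(u)=\{s\}\cup\{p_i:\ p\in\mathcal V,\ 1\le i\le u_p\}.$$

For any cut $S$, let $b$ be its indicator function and put $\bar b=1-b$. An arc $a\to a'$ of capacity $\gamma$ then contributes $\gamma\, b(a)\bar b(a')$ to $C(S)$. The *jump* of column $p$ at $x\in\mathcal L$ is

$$\delta_p(x)=b(p_x)-b(p_{x+1})=\bar b(p_{x+1})-\bar b(p_x)\ \in\{-1,0,1\}.\tag{3}$$

Multiplying the first expression for $\delta_p(x)$ by the second one for $\delta_q(y)$ gives

$$\delta_p(x)\delta_q(y)=b(p_x)\bar b(q_{y+1})+b(p_{x+1})\bar b(q_y)-b(p_x)\bar b(q_y)-b(p_{x+1})\bar b(q_{y+1}).\tag{4}$$

In other words, the following four arcs contribute $\gamma\,\delta_p(x)\delta_q(y)$ to the capacity of every cut:

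$$\begin{array}{lll}p_x\to q_{y+1}, & p_{x+1}\to q_y & \text{with capacity } \gamma,\\[2pt] p_x\to q_y, & p_{x+1}\to q_{y+1} & \text{with capacity } -\gamma.\end{array}\tag{5}$$

Let $B$ be the sum of the absolute values of all table entries $f_p(x)$ and $g_{pq}(x,y)$, and fix $M>2B$. The network $N$ is obtained by inserting the arcs (5)

- with $\gamma=g_{pq}(x,y)$, for each entry of each prior;
- with $q=p$, $y=x$ and $\gamma=M+f_p(x)$, for each entry of each fidelity term.

Parallel arcs are merged by adding their capacities. Loops never leave a cut and are dropped. In particular, the two negative arcs of a fidelity entry disappear. By (4), every cut of $N$ has capacity

$$C(S)=\sum_{p\in\mathcal V}\sum_{x}\bigl(M+f_p(x)\bigr)\delta_p(x)^2+\sum_{(p,q)\in\mathcal E}\sum_{x,y}g_{pq}(x,y)\,\delta_p(x)\delta_q(y).\tag{6}$$

**Proposition 1.** *For arbitrary priors, $C(S(u))=M|\mathcal V|+E(u)$ for every labeling $u$. The minimum cuts of $N$ are exactly the cuts $S(u)$ for which $u$ is a global minimizer of $E$.*

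**Proof.** For the cut $S(u)$, the jump $\delta_p(x)$ is $1$ if $x=u_p$ and $0$ otherwise. Hence (6) gives $C(S(u))=M|\mathcal V|+E(u)\le M|\mathcal V|+B$.

For any cut, each column starts inside the cut and ends outside it, so it has a nonzero jump. If every column has only one, the cut is of the form $S(u)$. Any other cut therefore has at least $|\mathcal V|+1$ nonzero jumps. By (6), its capacity is at least $M(|\mathcal V|+1)-B>M|\mathcal V|+B$, so it is not minimum. □

## 4 Markovian Energies with Submodular Priors

We now examine the signs. Consider any network that contains the columns, possibly with further nodes. Say that a cut *encodes* $u$ if it contains each inner node $p_i$ exactly when $i\le u_p$. Say that the network *represents* $E$ if there is a constant $K$ such that, for every $u$, the least capacity of a cut encoding $u$ is $E(u)+K$. By Proposition 1, $N$ represents $E$.

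**Proposition 2 (main theorem).** *For an energy of the form (1), the following assertions are equivalent:*

1. *every prior $g_{pq}$ is submodular;*
2. *every arc of $N$ between inner nodes has nonnegative capacity;*
3. *some network with nonnegative capacities represents $E$.*

*When they hold, the network in assertion 3 can be built in $O(|\mathcal V|L+|\mathcal E|L^2)$ arithmetic operations, with $|\mathcal V|(L-1)+2$ nodes and at most $|\mathcal E|(L-1)^2+3|\mathcal V|(L-1)$ arcs. Its minimum cuts are exactly the cuts $S(u)$ of the global minimizers $u$ of $E$.*

**Proof.** *Case 1) ⇒ 2).* An arc between inner nodes of one column has capacity $M+f_p(x)>0$ for some $x$. Every other arc between inner nodes is of the form $p_i\to q_j$ with $(p,q)\in\mathcal E$. By (5), it receives four contributions, whose sum is

$$c(p_i,q_j)=g_{pq}(i,j-1)+g_{pq}(i-1,j)-g_{pq}(i,j)-g_{pq}(i-1,j-1).\tag{7}$$

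This is nonnegative by (2).

*Case 2) ⇒ 3), and the final statement.* Delete the arcs entering $s$ or leaving $t$, which leave no cut. Delete the arc $s\to t$, which leaves every cut. For each inner node $a$, exactly one of $s\to a$ and $a\to t$ leaves any given cut. Subtract from both the smaller of their two capacities, counting a missing arc as having capacity zero.

All capacities are now nonnegative, and all cuts have changed by the same constant. By Proposition 1, the new network represents $E$ and has the stated minimum cuts.

It has at most $|\mathcal E|(L-1)^2$ arcs between inner nodes of different columns. It has $2|\mathcal V|(L-2)$ arcs between inner nodes of the same column, and at most one nonzero terminal arc per inner node. Building it takes a bounded number of operations per table entry.

*Case 3) ⇒ 1).* Let $S$ and $S'$ be cuts of least capacity encoding $u$ and $u'$. Then $S\cup S'$ encodes the componentwise maximum $u\vee u'$, and $S\cap S'$ encodes the componentwise minimum $u\wedge u'$. An arc leaving one of $S\cup S'$, $S\cap S'$ leaves one of $S$, $S'$. An arc leaving both of the former leaves both of the latter. Since capacities are nonnegative,

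$$E(u\vee u')+E(u\wedge u')+2K\le C(S\cup S')+C(S\cap S')\le C(S)+C(S')=E(u)+E(u')+2K.$$

Given $(p,q)\in\mathcal E$, $x<x'$ and $y<y'$, choose $u$ and $u'$ equal outside $\{p,q\}$, with $(u_p,u_q)=(x,y')$ and $(u'_p,u'_q)=(x',y)$. Every term of $E$ other than $g_{pq}$ involves at most one of $p$ and $q$, so it contributes equally to both sides. What remains is (2). □

Thus, for submodular priors, one maximum-flow computation gives a minimum cut $S$, and

$$u_p=\bigl|S\cap\{p_1,\dots,p_{L-1}\}\bigr|$$

is a global minimizer. The running time is polynomial in $|\mathcal V|$, $|\mathcal E|$ and $L$. As in [6], it is pseudo-polynomial when the size of the label set is measured by $\log L$.

Proposition 2 also contains the equivalence as it is worded in [6, Proposition 5]. The binary energy defined there has two kinds of pairwise terms. The penalties $\alpha\, b_p^{i+1}(1-b_p^i)$, with $\alpha\geq 0$, are always submodular. The products $R_{pq}(i,j)\,b_p^ib_q^j$ have coefficients that equal $-c(p_{i+1},q_{j+1})$, by their definition and (7). All these terms are therefore submodular exactly when assertion 2 holds.

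## 5 Example

We report no numerical experiments, but the cancellation is easy to follow by hand for priors of the form $g_{pq}(x,y)=h(x-y)$. With $k=i-j$, formula (7) reads

$$c(p_i,q_j)=h(k+1)+h(k-1)-2h(k).$$

Assertion 2 is then the discrete convexity of $h$, which is Ishikawa's condition [9].

For the Total Variation prior $h(k)=\beta|k|$ with $\beta\ge0$, most of the $4L^2$ arcs inserted for the prior cancel. Apart from arcs entering $s$ or leaving $t$, the following remain, for $1\le i\le L-1$:

| arc | $p_i\to q_i$ | $p_i\to t$ | $s\to q_i$ | $s\to t$ |
|---|---|---|---|---|
| capacity | $2\beta$ | $-\beta$ | $-\beta$ | $\beta(L-1)$ |

If $u_p=x$ and $u_q=y$, their contribution to $C(S(u))$ is

$$2\beta\max(x-y,0)-\beta x-\beta(L-1-y)+\beta(L-1)=\beta|x-y|,$$

as (6) predicts. Only terminal arcs are negative, and the shift in Section 4 makes them nonnegative. The network then has $O((|\mathcal V|+|\mathcal E|)L)$ arcs of nonzero capacity, matching the count for Total Variation in [6].

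## 6 Conclusion

For real-valued pairwise energies on finitely many linearly ordered labels, the reduction to a minimum cut follows from the product identity (4), a count of jumps, and a shift of the terminal arcs. Submodularity of the priors is used once, for the sign of (7). It is also necessary for any network with nonnegative capacities to represent the energy through the level sets of the given order.
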